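# Full-Gradient Successor Feature Learning Forgets Earlier Tasks, and Target Averaging Only Delays It

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor Features (SFs) let a Reinforcement Learning (RL) agent keep one predictor per task and reuse them through Generalized Policy Improvement (GPI). The recent algorithm FG-SFRQL trains these predictors with the full gradient of the Bellman residual. It averages the target over $N$ next states, which shrinks the bias of its objective to $O(1/N)$. We show that this guarantee does not carry over to the stored predictors. On a three-state tabular problem, for every $N$, sequential FG-SFRQL solves a first task and then loses almost all of its return on that task while learning a second. The damage is governed by $\tau=\sum_k\alpha_k/N_k$, where $\alpha_k$ are the step sizes and $N_k$ the batch sizes. While a stored policy is unchanged, the worst-case error of its SFs is $\Theta(\sqrt\tau)$ for large $\tau$, and it can become exponential in the number of states. The lower bound extends to a general class of convex losses of the sampled residuals. With $m$ uniformly sampled tasks, $N$ must grow linearly in $m$. When optimal actions tie, exponential errors arise even under deterministic dynamics.

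## I. Introduction

An agent that meets tasks one after another should not lose the early ones. SFs with GPI [2], [3] seem to ensure this by design, since every task has its own parameters.

Shrirao, Priyadarshi and Diddigi [1] combine this architecture with full-gradient updates in Full-Gradient Successor Feature Representations Q-Learning (FG-SFRQL). They prove a convergence theorem for randomly sampled tasks and show that the objective exceeds the Bellman error by a variance term $V/N$. For growing batches, their theorem requires no relation between $N_k$ and $\alpha_k$. Their main experimental variant learns tasks sequentially and lies outside the theorem. It is natural to seek a guarantee for that variant, and to turn $V/N$ into a bound on the error of the stored SFs.

We determine how far such guarantees can go. The obstruction comes from two design choices acting together. An old predictor is trained during later tasks, but only at states where GPI selects it. A full-gradient step also changes the prediction at the *next* state. If GPI selects the predictor at a state but not at its successor, the prediction at the successor drifts to reduce the variance of the target, and its own Bellman equation is never enforced. The drift is of order $1/N$, but nothing opposes it.

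This paper makes three contributions.

1. We prove that sequential FG-SFRQL forgets a solved task for every $N$, with tables, known rewards and persistent exploration (Theorem 1). A retention bound (Proposition 1) shows that the value of $\tau$ at which this happens is sharp up to constants.
2. We prove matching worst-case lower bounds, of order $\sqrt\tau$ for the error and of order $m$ for the batch size. They hold for a general class of convex residual losses (Theorem 2).
3. We give a deterministic problem in which an arbitrarily small error in a stored predictor grows to a size exponential in the number of states (Theorem 3).

## II. Related Work

### A. Full-Gradient Methods

Residual gradients and double sampling are due to Baird [4], and the bias of the single-sample update is classical [6, Ch. 11]. Full-Gradient DQN [5] assumes that the step-weighted averaging errors are summable, which for independent batches amounts to $\sum_k\alpha_k/\sqrt{N_k}<\infty$. The analysis in [1] removes this condition for convergence. We show that retention does require a condition, on $\sum_k\alpha_k/N_k$. Lee and Yang [8] study stationary points of the control residual for one task, where no stored predictor is at risk.

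### B. Missing Equations and Forgetting

The closest negative result is that of Fujimoto et al. [7]. On an incomplete dataset, value functions with zero Bellman error can have arbitrarily large value error, and they observe this empirically for residual minimization. In our examples every state-action pair keeps being sampled, and GPI itself withholds the equations. We prove that the algorithm leaves a correct solution, and we determine how fast. Forgetting in continual linear regression [9] comes from parameters shared between tasks, which are absent here.

### C. Techniques

Lemma 1 is the standard energy inequality for least-mean-squares updates [10]; see [11] for worst-case analysis of residual gradients. Theorem 3 uses a differential-inclusion limit in the style of [13]. Sliding along action ties was studied for Q-learning in [12].

## III. Background

Consider a finite Markov Decision Process (MDP) with discount $\gamma\in(0,1)$ and terminal state $\bot$. Each transition emits a feature $\phi$ from a finite set $\Phi$. Let $\chi_\phi\in\mathbb R^\Phi$ be the corresponding unit vector. The SFs of a policy $\pi$ are
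$$\xi^\pi(s,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\chi_{\phi_t}\Bigm| s,a,\pi\Big].$$

Task $i\in\{1,\dots,m\}$ has a reward vector $R_i\in\mathbb R^\Phi$. The agent stores one predictor $\xi_j$ per task, called a *block*, and sets $Q^i_j=\langle\xi_j,R_i\rangle$. The GPI action for task $i$ maximizes $\max_jQ^i_j(s,a)$ over $a$. The *prior* at $s$ is the block that maximizes $\max_aQ^i_j(s,a)$ over $j$.

## IV. Algorithmic Setup and Notation

Iteration $k$ has a task $i$, a state-action pair $(s,a)$ called the *pivot*, and $N_k$ independent next states $s'_p$ with features $\phi_p$. Given target actions $b_p$, and with $\xi(\bot,\cdot)=0$, a block is updated by
$$\delta_p=\chi_{\phi_p}+\gamma\xi(s'_p,b_p)-\xi(s,a),\qquad \bar\delta=\frac1{N_k}\sum_p\delta_p,\qquad \xi\leftarrow\xi-\alpha_k\nabla_\xi\tfrac12\|\bar\delta\|^2. \tag{1}$$
Block $i$ is updated with the GPI actions as targets. If the prior at $s$ is another block, it is also updated, with its own greedy actions for its own reward.

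We study both forms of the method in [1].

- **Sequential** (Algorithm 1 of [1] and its averaged variant). Tasks arrive in order, and block $i$ is created as a copy of block $i-1$. The agent runs episodes, acts $\epsilon$-greedily with respect to GPI, and moves to $s'_1$.
- **Randomized** (Algorithms 2 and 3 of [1]). All blocks are present. Each iteration draws a task from $\rho$ and a pivot from $\mu$.

Norms are Euclidean, taken over the whole table where applicable. Counting iterations from the start of the period considered, we write
$$A_n=\sum_{k<n}\alpha_k,\qquad \tau_n=\sum_{k<n}\alpha_k/N_k .$$
The positive constants $c$ and $C$ may change from line to line.

## V. Assumptions

**Assumption 1 (System).** Rewards are known, and each block is a table with one entry in $\mathbb R^\Phi$ per pivot.

**Assumption 2 (Schedules).** The schedules are deterministic and $0<\alpha_k\le\frac12$. Within each task of the sequential algorithm, $\alpha_k$ is nonincreasing and $N_k$ is nondecreasing.

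**Assumption 3 (Ties).** Ties are broken by fixed orders on blocks and on actions.

Both constant and decreasing step sizes are allowed. We let action sets depend on the state. A common action set is recovered by letting redundant actions share an entry.

## VI. Retention Bound

For a fixed pivot, batch and choice of targets, $\bar\delta$ is affine in $\xi$. Let $D$ be its linear part. All lemmas are proved in Appendix A.

**Lemma 1 (One step).** *We have $\|D\|^2\le2$. For any table $\xi^\circ$, put $e=\xi-\xi^\circ$ and $\zeta=\bar\delta(\xi^\circ)$. The error $e^+$ after update (1) satisfies*
$$\|e^+\|^2\le\|e\|^2-\alpha\|De\|^2+\alpha\|\zeta\|^2 .$$
*The same holds for each feature coordinate separately.*

Fix a block $j$ and a deterministic policy $\pi$. Let $e_k=\xi_j-\xi^\pi$ at iteration $k$, and let $\sigma^2$ be the maximum over pivots of $\mathbb E\|\delta_1(\xi^\pi)\|^2$. Let $T$ be the first iteration at which a target rule that can apply to block $j$ differs from $\pi$ at some state.

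**Proposition 1 (Retention).**

*(a) In either algorithm,*
$$\mathbb E\max_{k\le n\wedge T}\|e_k\|^2\le\|e_0\|^2+\sigma^2\tau_n .$$
*If block $j$ is updated only as a prior, and $\pi$ is optimal for task $j$ with all action gaps at least $\Delta>0$, then*
$$\Pr(T\le n)\le2\|R_j\|^2(\|e_0\|^2+\sigma^2\tau_n)/\Delta^2 .$$

*(b) In the randomized algorithm, suppose that $N_k=N$, $\rho(j)>0$ and $\mu$ has full support. Let $P^\pi$ be the transition matrix on pivots, and let $\lambda>0$ be the least eigenvalue of $(I-\gamma P^\pi)^\top\mathrm{diag}(\mu)(I-\gamma P^\pi)$. Then*
$$\mathbb E\big[\|e_n\|^2;\,n\le T\big]\le \exp(-\lambda\rho(j)A_n)\|e_0\|^2+\frac{\sigma^2}{\lambda\rho(j)N}.$$

*Proof.* Apply Lemma 1 with $\xi^\circ=\xi^\pi$. The pivot and the prior are chosen before the batch is drawn. Hence, before $T$, the vector $\zeta$ has conditional mean zero and second moment at most $\sigma^2/N_k$. Summing over iterations gives the first bound. A change of greedy action requires $\|e_T\|\ge\Delta/(\sqrt2\|R_j\|)$, so Markov's inequality gives the second.

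On an iteration of task $j$ before $T$, Jensen's inequality gives $\mathbb E\|De\|^2\ge\lambda\|e\|^2$. The left side of (b), call it $a_n$, therefore satisfies $a_{n+1}\le(1-\alpha_n\lambda\rho(j))a_n+\alpha_n\sigma^2/N$. The factor is nonnegative since $\lambda\le2$. Iterating proves (b). ∎

## VII. Main Result

The example has three nonterminal states and starts at $s_0$. It has parameters $q\in(0,\frac12]$ and $r\in(0,\gamma^2/4]$. We name its five pivots $x,w,y,z,z'$.

| Pivot | Next state | Feature | $R_1$ | $R_2$ |
|---|---|---|---|---|
| $x=(s_0,\text{go})$ | $s_1$, probability $1-q$ | step | $0$ | $-(1-\gamma)/2$ |
| | $\bot$, probability $q$ | crash | $0$ | $-1/2$ |
| $w=(s_0,\text{quit})$ | $\bot$ | safe | $r$ | $-1/4$ |
| $y=(s_1,\text{go})$ | $s_2$ | step | $0$ | $-(1-\gamma)/2$ |
| $z=(s_2,\text{go})$ | $\bot$ | goal | $1$ | $-1$ |
| $z'=(s_2,\text{quit})$ | $\bot$ | exit | $-1$ | $\gamma/8-1/2$ |

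The optimal policy $\pi_1$ for task 1 always goes. The optimal policy $\pi_2$ for task 2 quits wherever it can.

**Theorem 1 (Forgetting).** *Fix $\gamma$, $r$ and $\epsilon\in(0,1]$. There are $c,C>0$, depending only on these, with the following property. Run sequential FG-SFRQL from zero, or from any initial table in a sufficiently small neighborhood of zero, which may depend on the schedule. Let $A$ be the sum of $\alpha_k$ over task 1, let $\tau$ be the sum of $\alpha_k/N_k$ over task 2, and let $N$ be the smallest batch size. With probability at least*
$$1-C\big(e^{-cA}+q/N+e^{-cq\tau}\big),$$
*both of the following hold:*

1. *after task 1, the GPI policy for task 1 is optimal and has return $(1-q)\gamma^2$;*
2. *after task 2, the GPI policy for task 1 has return $r$.*

*If task 2 runs forever and $\tau=\infty$, then with the same probability bound the second statement holds at all late times and $\xi_1(x)\to\chi_{\rm crash}$.*

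In words, the old block becomes certain that going leads to a crash, however rare crashes are. For small $q$ and $r$, one instance causes an almost total loss for every $N\ge1$. The limit of $\xi_1(x)$ does not depend on $N$.

The proof tracks the scalar tables $U_j=Q^1_j$ and $W_j=Q^2_j+\frac12$. Substituting the rewards into (1) shows that both evolve by the matrices
$$M_\kappa=\begin{pmatrix}1-\alpha&\alpha\kappa\\ \alpha\kappa&1-\alpha\kappa^2\end{pmatrix},\qquad 0\le\kappa\le\gamma,$$
as follows.

- Pivot $x$ applies $M_{\gamma\hat p}$ to the entries $(x,y)$, where $\hat p$ is the fraction of the batch that reaches $s_1$.
- Pivot $y$ applies $M_\gamma$ to $(y,z)$ or $(y,z')$, according to the target action.
- Pivots $w,z,z'$ move their own entry a fraction $\alpha$ of the way to its true value. These values are $(r,1,-1)$ for $U$ and $(\frac14,-\frac12,\frac\gamma8)$ for $W$.

Each $M_\kappa$ has nonnegative entries, a positive diagonal and norm at most one. We need two further facts.

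**Lemma 2 (Learning).** *Any nine consecutive iterations of a task include all five pivots with conditional probability at least $(\epsilon/2)^5/4$. Suppose that from iteration $k$ on, the current block uses the target action of a fixed policy $\pi$. Given the history up to $k$, its error $e=\xi-\xi^\pi$ satisfies*
$$\mathbb E\|e_n\|^2\le C\exp(-c(A_n-A_k))\|e_k\|^2+Cq/N .$$

**Lemma 3 (Pathwise bound).** *Let $(X,Y,Z)\ge0$ undergo any sequence of the following moves, with step sizes at most $\frac12$: $M_\kappa$ on $(X,Y)$, $M_\gamma$ on $(Y,Z)$, and $Z\leftarrow Z+\alpha(1-Z)$. Put $F=X^2+\max(Y,\gamma)^2$ and $G=\max(Z,1)^2$. If initially $F,G\le2$, then $X<2/\gamma$ forever.*

*Proof of Theorem 1.* Let $r_0>0$ be a sufficiently small constant depending on $\gamma$ and $r$. The strict signs used below hold for the exact SFs with margins that are uniform in $q$.

**Task 1 is learned.** First start from the zero table. Whichever targets are used, $U_1$ vanishes on $x,y,z,z'$ until the first pivot at $s_2$. From then on,
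$$U_1(x),U_1(y),U_1(z)\ge0\ge U_1(z'),\qquad U_1(z)>U_1(z'),$$
so the target at $s_2$ is go.

Let $k_0$ be the first index with $A_{k_0}\ge A/2$. Let $\Omega_0$ be the event that $z'$ is a pivot before $k_0$. Since $k_0\ge A$, Lemma 2 gives $\Pr(\Omega_0^c)\le Ce^{-cA}$. On $\Omega_0$ we have $U_1(z')<0$ at time $k_0$.

There are finitely many histories up to $k_0$, including the possible targets before the first pivot at $s_2$. The strict inequalities above therefore survive a sufficiently small change of the initial table. For such a table, on $\Omega_0$, there is $\iota\in(0,1)$ such that at time $k_0$
$$\big\|(U_1(x),U_1(y),U_1(z))_-\big\|\le\iota<-U_1(z'),$$
where the subscript denotes the negative part. This condition forces the target go. It persists because a nonnegative matrix of norm at most one cannot increase the norm of the negative part.

The residuals of $\xi^{\pi_1}$ are bounded under either target, so Lemma 1 gives $\|e_{k_0}\|^2\le C(1+A)$. By Lemma 2, at the end of task 1,
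$$\mathbb E\big[\|\xi_1-\xi^{\pi_1}\|^2;\,\Omega_0\big]\le C(e^{-cA}+q/N). \tag{2}$$
Let $\Omega_1$ be the event that this distance is at most $r_0$. It fails with probability at most $C(e^{-cA}+q/N)$, and it implies the first statement. We work on $\Omega_1$ from now on and restart the iteration count.

**Target actions during task 2.** At the start of task 2,
$$U_1(x),U_1(y),U_1(z)>0>U_1(z'),\qquad W_1(x),W_1(y),W_1(z)<0<W_1(z'). \tag{3}$$
These signs make block 1 use the target go. They therefore persist whichever updates that block receives.

Block 2 starts as a copy, so $W_2(z)<0$. Together with (3), this makes quit the GPI action at $s_2$. The entry $W_2(z)$ then changes only at its own pivot and stays negative. Hence block 2 uses the target quit throughout.

**Where the old block is selected.** Fix a deterministic time $k_1$. Let $\Omega_2\subseteq\Omega_1$ be the event that $w$ has been a pivot in task 2 before $k_1$, and that $\|\xi_2-\xi^{\pi_2}\|\le r_0$ at $k_1$. Since $A_{k_1}\ge\tau_{k_1}$, Lemma 2 gives
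$$\Pr(\Omega_1\setminus\Omega_2)\le C(e^{-c\tau_{k_1}}+q/N). \tag{4}$$
On $\Omega_2$, the following signs hold at $k_1$ and persist:
$$W_2(x),W_2(y),W_2(z')>0,\qquad U_2(x),U_2(y),U_2(z')<0. \tag{5}$$
Thus $W_2(y)>0>W_1(y)$, and block 1 is never again the prior at $s_1$.

Lemma 3, applied to $\frac8\gamma(W_2(x),W_2(y),W_2(z'))$, gives $W_2(x)<\frac14$ forever. The entry $W_1(w)$ began task 1 near $\frac12$ and decreases toward $\frac14$. During task 2, block 2 receives every update at $w$ and block 1 receives a subset. Therefore
$$W_1(w)\ge W_2(w)>\tfrac14>W_2(x).$$
If ties favor block 2, then block 1 missed the first update at $w$ in task 2, and the first inequality is strict from then on. Under either order, block 1 is the prior at $s_0$ at all times from $k_1$ on.

**Drift.** On $\Omega_2$, from $k_1$ on, the entries $\xi_1(x)$ and $\xi_1(y)$ are updated at every pivot $x$ and at no other pivot. Both possible sample residuals at $x$ vanish at
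$$\xi^\circ(x)=\chi_{\rm crash},\qquad \xi^\circ(y)=(\chi_{\rm crash}-\chi_{\rm step})/\gamma .$$
Let $d=(d_x,d_y)$ be the difference $\xi_1-\xi^\circ$ on these two entries. By Lemma 1, an update at $x$ decreases $\|d\|^2$ by at least $\alpha_k\|d_x-\gamma\hat p\,d_y\|^2$. Moreover,
$$\mathbb E\|d_x-\gamma\hat p\,d_y\|^2=\|d_x-\gamma(1-q)d_y\|^2+\frac{\gamma^2q(1-q)}{N_k}\|d_y\|^2\ge\frac{cq}{N_k}\|d\|^2 .$$
Any three consecutive iterations include a visit to $s_0$, where go is taken with probability at least $\epsilon/2$. Since $\alpha_k/N_k$ is nonincreasing, multiplying over such windows gives
$$\mathbb E[\|d_n\|^2;\Omega_2]\le Ce^{-cq(\tau_n-\tau_{k_1})}\,\mathbb E[\|d_{k_1}\|^2;\Omega_1]\le C(1+q\tau_{k_1})\,e^{-cq(\tau_n-\tau_{k_1})}. \tag{6}$$
The last step sums Lemma 1 with reference $\xi^{\pi_1}$. It uses that block 1 always has the target go and that $\sigma^2\le Cq$.

**Loss of the policy.** For finite $\tau$, take $k_1$ to be the first index with $\tau_{k_1}\ge\tau/2$. At the end of task 2, the right side of (6) is at most $Ce^{-cq\tau}$. By Markov's inequality, outside an event of probability $Ce^{-cq\tau}$, we have on $\Omega_2$
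$$U_1(x)=\langle d_x,R_1\rangle<r/2<U_1(w).$$
Also $U_2(x)<0$ by (5). Hence GPI for task 1 quits at $s_0$. Adding the failure probabilities of $\Omega_1$ and (4) gives the claim.

If $\tau=\infty$, then on $\Omega_2$ the sequence $\|d_n\|$ is nonincreasing, and it tends to zero almost surely by (6). Letting $k_1\to\infty$ in (4) completes the proof. ∎

*Sharpness and batch schedules.* By (2) and Proposition 1(a), block 1 keeps its optimal greedy policy with probability at least $1-C(e^{-cA}+q/N+q\tau)$. The transition from retention to forgetting thus occurs at $\tau$ of order $1/q$. Growing batches alone do not prevent it. For example, $\alpha_k=\frac12k^{-2/3}$ and $N_k=\lceil k^{1/3}\rceil$ for $k\ge1$ meet the schedule conditions of [1] and give $\tau=\infty$.

## VIII. Worst-Case Damage

We now give the algorithm an exact library and independent samples, and allow it to change its loss.

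### A. Losses and a Selection Construction

Call $\ell_N:\mathbb R^N\to\mathbb R$ *admissible* if it is differentiable, symmetric and convex, and $\ell_N(\delta,\dots,\delta)=\delta^2/2$. Replace $\frac12\|\bar\delta\|^2$ in (1) by
$$\sum_\phi\ell_{N_k}\big(\delta_1(\phi),\dots,\delta_{N_k}(\phi)\big).$$
We require the gradient of this sum with respect to the table to be $\beta$-Lipschitz, with $\alpha_k\le1/(2\beta)$. The loss of [1] qualifies with $\beta=2$. Averaging over permutations gives
$$\ell_N(\delta_1,\dots,\delta_N)\ge\tfrac12\Big(\frac1N\sum_p\delta_p\Big)^2. \tag{7}$$
In particular, $\nabla\ell_N(0)=0$.

The following construction makes GPI select block 1 on any prescribed set. Take a *core* MDP with features step and mark, in which each pivot emits a fixed feature and either always or never terminates. Declare each core state *open* or *closed*, and add two states $g_o$ and $g_c$.

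- Each core state gains an action leave, which emits toll. It leads to $g_o$ from an open state and to $g_c$ from a closed state.
- State $g_o$ has one terminating action, which emits bonus.
- State $g_c$ has two terminating actions, which emit step and bonus respectively.

Let $R_1=-\chi_{\rm toll}-\chi_{\rm bonus}$, and let $R_2,\dots,R_m$ be positive multiples of $\chi_{\rm bonus}$. An optimal policy for task 1 uses core actions and emits step at $g_c$. The optimal policy for the other tasks leaves and takes the bonus. An *exact library* holds the SFs of these policies. Ties between blocks go to the smallest index, as suggested in [1].

**Lemma 4 (Selection).** *Start the randomized algorithm from a library that is exact, except possibly in the toll coordinates of the core entries of block 1. As long as those coordinates are below 1:*

1. *blocks $2,\dots,m$ do not change;*
2. *block 1 changes only on core entries, and its targets at core states are core actions;*
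3. *for tasks $i\ge2$, block 1 is the prior at every open state and at no closed state.*

The tie rule is inessential. Add an arbitrarily small positive amount to the bonus coordinate of block 1 at each open leave entry. The errors at these entries and at $g_o$ evolve by $M_\gamma$ and by shrinking toward zero. The leave errors thus stay positive, and block 1 is selected strictly.

### B. Stochastic Transitions

For $L\ge1$, take core states $h,s_0,\dots,s_L$, each with one core action. State $s_0$ moves to $h$ or $s_1$ with equal probability. For $1\le j<L$, state $s_j$ moves to $s_{j+1}$. States $h$ and $s_L$ terminate. The action at $h$ emits mark, and the others emit step. Only $s_L$ is closed.

Write $u_h,u_0,\dots,u_L$ for the mark coordinates of the core entries of block 1, and put $B=\gamma^{1-L}$. The true value of $u_L$ is zero.

**Theorem 2 (Lower bound for admissible losses).** *Let $\nu>0$. Suppose that $\mu$ gives mass at least $\nu$ to the core pivot at $h$, and at least $\nu\gamma^j$ to that at $s_j$ for $j<L$. Run the randomized algorithm from an exact library, with any admissible losses, any $m\ge2$ and any $\rho$. After $n$ iterations,*
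$$\mathbb E\Big(\frac{u_L}{B}-1\Big)^2\le C\exp\Big(-\frac{c\,\tau_n}{B^2}\Big)+C\rho(1)B^2\max_{k<n}N_k, \tag{8}$$
*where $c$ and $C$ depend only on $\gamma$ and $\nu$.*

*Proof.* The core toll coordinates of block 1 start at zero and have zero residuals, so Lemma 4 applies forever. Block 1 is updated at every open pivot, and at $s_L$ only when the task is 1.

**Reference point.** Put $u^\circ_h=1$ and $u^\circ_j=\gamma^{1-j}$, and let $d=u-u^\circ$. Let $f$ be the mark term of the sampled loss. At $u^\circ$, every sample residual at an open core pivot vanishes, so $f(u^\circ)=0$ there. At $s_L$ we have $f(u^\circ)=B^2/2$.

Since $f$ is nonnegative with a $\beta$-Lipschitz gradient, $\|\nabla f\|^2\le2\beta f$. By convexity, an update gives
$$\|d^+\|^2\le\|d\|^2-2\alpha\big(f(u)-f(u^\circ)\big)+2\beta\alpha^2f(u)\le\|d\|^2-\alpha f(u)+2\alpha f(u^\circ). \tag{9}$$

**Lower bound on the loss.** For independent, identically distributed scalar residuals, $\mathbb E\bar\delta^2\ge\mathbb E\delta_1^2/N_k$. By (7), the open core pivots contribute at least $\nu\mathcal D/(4N_k)$ to $\mathbb Ef(u)$, where
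$$\mathcal D=d_h^2+(\gamma d_h-d_0)^2+\sum_{j<L}\gamma^j(\gamma d_{j+1}-d_j)^2 .$$
Telescoping gives
$$\gamma^jd_j=\gamma d_h-(\gamma d_h-d_0)+\sum_{i<j}\gamma^i(\gamma d_{i+1}-d_i).$$
By Cauchy–Schwarz, $\gamma^{2j}d_j^2\le(2+\frac1{1-\gamma})\mathcal D$. Summing over $j$ yields $\|d\|^2\le CB^2\mathcal D$.

**Recursion.** Taking conditional expectations in (9),
$$\mathbb E\|d^+\|^2\le\Big(1-\frac{c\,\alpha_k}{N_kB^2}\Big)\|d\|^2+\alpha_k\rho(1)B^2 .$$
Initially $\|d\|^2\le CB^2$. Iterate, divide by $B^2$, and use $d_L=u_L-B$. ∎

Theorem 2 has three consequences.

*The rate $\sqrt\tau$ is optimal.* Take $\rho(1)=0$ and $\nu=(1-\gamma)/4$, which permits a $\mu$ of full support. For large $\tau_n$, choose the largest $L$ for which the right side of (8) is at most $1/16$. Then $L=O(\log\tau_n)$, and $u_L\ge B/2\ge c\sqrt{\tau_n}$ with probability at least $3/4$. Here $e_0=0$, $T=\infty$ and $\sigma^2\le C$. A single coordinate therefore attains the bound of Proposition 1(a), up to a constant depending on $\gamma$.

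*The error can be exponential.* If $\rho(1)=0$ and $\tau_n\to\infty$, then $u_L\to\gamma^{1-L}$ in mean square, on an MDP with $L+4$ nonterminal states. The limit is the same for all such schedules and all admissible losses.

*The batch must grow with the number of tasks.* Take $L=1$, uniform $\rho$ and $\mu$, constant $N$, and $A_n\to\infty$. For the loss of [1], inequality (8) and Proposition 1(b) give
$$\limsup_n\mathbb E(u_1-1)^2\le CN/m,\qquad \limsup_n\mathbb E\,u_1^2\le Cm/N .$$
The entry ends near its true value 0 when $N\gg m$, and near 1 when $N\ll m$. Even the randomized algorithm thus has no SF error bound that vanishes as $N\to\infty$ uniformly in $m$.

### C. Deterministic Transitions

Under deterministic dynamics $\sigma=0$. Proposition 1(a) then protects a sufficiently accurate prior forever, provided its optimal actions are unique. This proviso cannot be dropped.

For $L\ge2$, let the core action at $s_0$ lead to $s_1$. State $s_1$ has two core actions $\pm$, which enter the corridors $s_2^\pm\to\dots\to s_L^\pm\to\bot$. Action $+$ at $s_1$ emits mark, and all other core actions emit step. Only the states $s_L^\pm$ are closed. The full MDP has $2L+2$ nonterminal states.

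Let $u_0$ and $u_j^\pm$, $1\le j\le L$, be the core mark coordinates of block 1. The true values of $u_L^\pm$ are zero under every policy.

**Theorem 3 (Deterministic dynamics).** *Run the randomized algorithm with update (1), $m=2$, $\rho(2)=1$, uniform $\mu$ and constant step size $\alpha$. Start from an exact library, but add $\eta\in(0,1)$ to the toll coordinate of the core entry of block 1 at $s_0$. There is $t_*=t_*(\gamma,L)$ such that, after $\lfloor t_*/\alpha\rfloor$ iterations,*
$$\max(|u_L^+|,|u_L^-|)\ge\gamma^{1-L}/3$$
*with probability tending to one as $\alpha\to0$, uniformly in $\eta$.*

*Proof.* Let $v$ be the vector of core toll coordinates of block 1, divided by $\eta$. Lemma 1 with reference zero gives $\|v\|\le1$, so Lemma 4 applies forever. The target at $s_1$ is the action with the smaller $v_1^\pm$. Hence the law of $(u,v)$ does not depend on $\eta$.

Define $u^\circ$ by $u_j^{\circ,+}=-\gamma^{1-j}$ for $j\ge2$, with all other coordinates zero. It has zero residual at every open core pivot, under either target. By Lemma 1, $u$ stays bounded.

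**Limiting dynamics.** Let one iteration take time $\alpha/K$, where $K$ is the number of pivots. On a bounded time interval, the interpolated paths are uniformly Lipschitz. Their martingale parts tend to zero uniformly in probability, by Doob's inequality.

Take any sequence of paths along which $\alpha$ and the martingale parts tend to zero. Along a subsequence, the paths converge uniformly and the indicators of the two targets converge weak-* to functions $p^\pm\ge0$. These sum to one and, almost everywhere, are supported on the minimizers of $v_1^\pm$. Put
$$I_0=v_0-\gamma\min(v_1^+,v_1^-),\qquad I_j^\pm=v_j^\pm-\gamma v_{j+1}^\pm\ \ (1\le j<L),\qquad I_L^\pm=0 .$$
Passing to the limit in the summed updates gives, almost everywhere,
$$\dot v_0=-I_0,\qquad \dot v_1^\pm=\gamma p^\pm I_0-I_1^\pm,\qquad \dot v_j^\pm=\gamma I_{j-1}^\pm-I_j^\pm\quad(j\ge2).$$

**Both targets are used equally.** Initially $I_0=1$. Consider the maximal initial interval on which $I_0>0$. There, $d=v^+-v^-$ satisfies
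$$\frac12\frac{\mathrm d}{\mathrm dt}\|d\|^2=-\gamma I_0|d_1|-\sum_{1\le j<L}(d_j-\gamma d_{j+1})^2\le0 .$$
Since $d(0)=0$, we get $d\equiv0$. The equation for $\dot d_1$ then forces $p^\pm=\frac12$.

Writing $I_j=I_j^\pm$, we obtain
$$\dot I_0=-(1+\gamma^2/2)I_0+\gamma I_1,\qquad \dot I_j=\gamma c_jI_{j-1}-(1+\gamma^2)I_j+\gamma I_{j+1}\quad(1\le j<L),$$
where $c_1=\frac12$ and $c_j=1$ otherwise. The off-diagonal coefficients and the initial values are nonnegative. Hence all $I_j\ge0$ and $I_0(t)\ge e^{-2t}$. The interval therefore never ends.

**Growth of the mark coordinates.** Every limit of $u$ thus follows the same gradient flow, that of the squared residuals at open pivots with the two targets weighted equally. This quadratic is convex and vanishes at $u^\circ$, so all its residuals tend to zero. Consequently,
$$u_1^+-u_1^-\to0,\qquad u_1^+-1-\gamma^{L-1}u_L^+\to0,\qquad u_1^--\gamma^{L-1}u_L^-\to0 .$$
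It follows that $u_L^--u_L^+\to\gamma^{1-L}$. Choose $t_*$ so that this difference exceeds $\frac34\gamma^{1-L}$ at time $t_*/K$. The limiting path is unique, so the iterates converge to it in probability. ∎

## IX. Updates That Retain Earlier Tasks

Selective updating does not cause this drift by itself. For two classical updates, standard arguments [4], [14] give bounds in terms of the *squared* step sizes.

**Proposition 2.** *Use the notation of Proposition 1.*

*(a) For the semi-gradient update $\xi(s,a)\leftarrow\xi(s,a)+\alpha_k\bar\delta$, every entry error up to time $T$ is at most $\max_{s,a}\|e_0(s,a)\|+Z/(1-\gamma)$, where $\mathbb EZ^2\le16\sigma^2\sum_k\alpha_k^2/N_k$.*

*(b) For the double-sampling loss $\frac12\langle\delta_1,\delta_2\rangle$,*
$$\mathbb E\|e_{n\wedge T}\|^2+\tfrac12\sigma^2\le\exp\Big(8\sum_k\alpha_k^2\Big)\big(\|e_0\|^2+\tfrac12\sigma^2\big).$$

*Proof.* (a) Start a table $H$ at zero. At each update before $T$, set $H(s,a)\leftarrow(1-\alpha_k)H(s,a)+\alpha_k\zeta_k$, where $\zeta_k=\bar\delta(\xi^\pi)$. Let $Z$ be the supremum of its entry norms over time. By induction, the entries of $e-H$ have norm at most the larger of $\max_{s,a}\|e_0(s,a)\|$ and $\gamma Z/(1-\gamma)$. Summation by parts bounds $\|H(s,a)\|$ by twice the maximal norm of the martingale $\sum\alpha_k\zeta_k$, taken over updates at $(s,a)$. Doob's inequality, summed over pivots, bounds $\mathbb EZ^2$.

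(b) Let $G$ be the sampled gradient, and let $D_1$ be the linear part of $\delta_1$. Given the pivot, independence yields $\mathbb E\langle e,G\rangle=\|\mathbb ED_1e\|^2\ge0$. Also $\mathbb E\|G\|^2\le2\mathbb E\|\delta_1\|^2\le8\|e\|^2+4\sigma^2$. Expand $\|e-\alpha_kG\|^2$ and iterate. ∎

The loss in (b) meets every requirement of admissibility except convexity, so convexity cannot be removed from Theorem 2.

*Scope.* Our results concern tables and make no claim about the neural-network experiments of [1]. They are consistent with its convergence theorem, which does not assert that the limiting SFs are accurate.

## Appendix A: Proofs of the Lemmas

### Proof of Lemma 1

Let $\hat p_v$ be the fraction of samples whose target entry is $v$, and let $v_0$ be the pivot. Then
$$\|D\|^2=(1-\gamma\hat p_{v_0})^2+\gamma^2\sum_{v\ne v_0}\hat p_v^2\le2 .$$
Since $e^+=e-\alpha D^\top(De+\zeta)$ and $2\alpha\le1$,
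$$\|e^+\|^2\le\|e\|^2-2\alpha\langle De,De+\zeta\rangle+\alpha\|De+\zeta\|^2=\|e\|^2-\alpha\|De\|^2+\alpha\|\zeta\|^2 .$$
The map $D$ acts on each feature coordinate separately, which gives the last claim. ∎

### Proof of Lemma 2

**Step 1: coverage.** A new episode begins within two iterations. The episodes $(w)$, $(x,y,z)$ and $(x,y,z')$ take seven more. They require five action choices, each of probability at least $\epsilon/2$, and two transitions without a crash, each of probability at least $\frac12$.

**Step 2: one window.** Consider nine consecutive iterations with initial error $e$, and put
$$S=\sum_l\big(\|D_le_l\|^2+\|\zeta_l\|^2\big),$$
where the sum is over the window and the reference table is $\xi^\pi$. Iteration $l$ moves the table by at most $\|D_le_l\|+\|\zeta_l\|$. Hence $\|D_le\|\le C\sqrt S$ throughout the window.

If all five pivots occur, these inequalities bound $e$ first at $w,z,z'$, then at $y$, and then at $x$. On that event $\|e\|^2\le CS$, so $\mathbb ES\ge c\|e\|^2$ by Step 1.

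Only pivot $x$ is random, and $\mathbb E\|\zeta_l\|^2\le Cq/N$. Let $\alpha_+$ and $\alpha_-$ be the first and last step sizes of the window. Summing Lemma 1 gives
$$\mathbb E\|e_{\rm end}\|^2\le(1-c\alpha_-)\|e\|^2+C\alpha_+q/N .$$

**Step 3: iteration.** Over consecutive windows, the values $\alpha_-$ sum to at least $(A_n-A_k)/9-1$. Split $\alpha_+=\alpha_-+(\alpha_+-\alpha_-)$. After discounting by the contraction factors, the first parts contribute at most $Cq/N$ in total. The differences sum to at most $\frac12$, so they also contribute at most $Cq/N$. A final incomplete window adds at most $Cq/N$ by Lemma 1. ∎

### Proof of Lemma 3

We show that $\Psi=\max(F,2)+G$ never exceeds $2+2/\gamma^2$. This holds initially. Primes denote values after a move. Applying $M_\kappa$ to a pair $(a,b)$ multiplies $a-\kappa b$ by $1-\alpha(1+\kappa^2)\ge0$.

**Move on $Z$.** It does not increase $G$ and leaves $F$ unchanged.

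**Move on $(X,Y)$.** We have $F=X^2+Y^2+(\gamma^2-Y^2)_+$, and $X^2+Y^2$ does not increase. Thus $F'\le F$ if $Y'\ge Y$ or $Y'\ge\gamma$. Otherwise $Y$ has decreased, so $X<\kappa Y$. Then $X'\le\kappa Y'<1$ and $F'\le2$. In all cases $\Psi'\le\Psi$.

**Move on $(Y,Z)$.** Put $a=(Y,Z)$ and $b=(\gamma,1)$, and let $\vee$ denote the coordinatewise maximum. Since $M_\gamma$ is nonnegative and fixes $b$, we have $(M_\gamma a)\vee b\le M_\gamma(a\vee b)$. Taking norms gives $F'+G'\le F+G$. There are three cases.

- If $F'\ge2$, then $\Psi'=F'+G'\le\Psi$.
- If $F'<2$ and $Z'\le Z$, then $\Psi'=2+G'\le\Psi$.
- If $F'<2$ and $Z'>Z$, then $Y>\gamma Z$. Hence $Z'\le Y'/\gamma<\sqrt2/\gamma$, and $\Psi'\le2+2/\gamma^2$.

Finally, $X^2\le\Psi-1\le1+2/\gamma^2<4/\gamma^2$. ∎

### Proof of Lemma 4

Rescaling a reward changes no selection, so take $R_i=\chi_{\rm bonus}$ for $i\ge2$. We show by induction that three things stay exact: blocks $2,\dots,m$, the non-core entries of block 1, and the bonus coordinate of block 1.

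**Step 1: selections.** For a task $i\ge2$, blocks $2,\dots,m$ value leave at $\gamma$ and every core action at no more than $\gamma^2$. Block 1 values core actions at 0. It values leave at $\gamma$ in open states and at 0 in closed states. This proves the third claim and shows that blocks $2,\dots,m$ use the target leave.

For task 1, every block values leave at no more than $-1$, while block 1 values core actions above $-1$. Both target rules of block 1 therefore choose core actions. At $g_o$ and $g_c$ all entries are exact, so each block uses its optimal action.

**Step 2: residuals.** In blocks $2,\dots,m$, the target entry at every core state equals $\chi_{\rm toll}+\gamma\chi_{\rm bonus}$. Each pivot emits a fixed feature and either always or never terminates, so all sample residuals of these blocks vanish.

In block 1, the residuals vanish at non-core pivots, which are deterministic and involve only exact entries. They also vanish in the bonus coordinate at core pivots, and these pivots involve only core entries. Since $\nabla\ell_N(0)=0$ and the loss is a sum over features, the induction hypothesis is preserved. ∎
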